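\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{One Vote per Worker: A Short Convergence Proof for BEV-SGD under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Best effort voting (BEV) protects federated learning over the air from Byzantine attackers by having every normal worker transmit at full power. Fan, Wang, Huo and Tian gave an explicit $O(1/\sqrt{T})$ convergence bound for stochastic gradient descent (SGD) under this policy. We give a short, self-contained proof of their bound, with the same constants. We merge each attacker's signal with the offset that the server adds on its behalf, so that every worker contributes a single vector, called its vote. One Cauchy--Schwarz inequality over the votes then produces the required constant. The original statement needs one correction, for large learning rates, and it relies on two conventions that appear only in its proof. We make all three points explicit and show by examples that the bound is false without any one of them.
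\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that stay at the edge devices \cite{mcmahan}. In FL over the air (FLOA), the devices transmit their gradients at the same time, and the wireless channel adds them up \cite{zhu}. This saves bandwidth, but it hides the individual gradients that are needed by Byzantine-robust rules such as Krum \cite{krum} and the coordinate-wise median \cite{yin}.

Several defenses have been designed for this setting. A smoothed geometric median is computed over the air in \cite{huang}. In \cite{sifaou,yao}, the workers are split into groups, and a robust rule is applied to the group sums. Fan, Wang, Huo and Tian \cite{fan} use power control alone, through the best effort voting (BEV) policy. Their main result \cite[Theorem 3]{fan} bounds the average squared gradient of stochastic gradient descent (SGD) with BEV when the attackers send reversed gradients at full power.

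The proof in \cite{fan}, which is the only one known to us, follows the standard pattern for biased SGD. One bounds the first two moments of the update and sums a descent inequality \cite{ghadimi,bottou,ajalloeian,demidovich}. General theorems such as \cite[Theorem 4.8]{bottou} take the moment bounds as hypotheses, so they do not supply the part that is specific to BEV. For that part, \cite{fan} tracks three families of terms: normal gradients, reversed gradients and de-standardization offsets. It separates them by the triangle and Jensen inequalities, estimates each family, and collects the results. We show that it is easier to keep the last two families together. This paper contributes the following.
\begin{itemize}
\item We write the update as a weighted sum of one vote per worker. An attacker's vote lies on a line segment whose endpoints do not involve its power normalization, and this bounds its second moment in two lines.
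\item We deduce the convergence theorem from one Cauchy--Schwarz inequality and the usual descent step. The factor $U+N$ in the theorem appears as a head count, in which each attacker is counted twice. The argument also closes a gap in the second-moment estimate of \cite{fan}.
\item We determine how the statement must be read. The bound printed in \cite{fan} holds on the lower half of the stated range of learning rates. On the upper half it needs an extra factor, which we give in its best possible form. We also show that two conventions used in the original proof cannot be dropped.
\end{itemize}

The model, the constants and the first-moment estimate are due to \cite{fan}. The descent step is classical, and we write it out so that no outside result is needed.

Section II describes the model, and Section III states the results. Section IV contains the examples, and Section V concludes. The whole proof of the main theorem is in Appendices A and B.

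\section{System Model}
\subsection{Federated Learning Model}
We use the model of \cite{fan}. A parameter server (PS) and $U$ workers minimize a possibly non-convex loss $F:\mathbb{R}^D\to\mathbb{R}$ with minimizer $\bw^*$, starting from a fixed $\bw_0$. There are $M\geq1$ normal workers, indexed by $m$, and $N=U-M$ attackers, indexed by $n$. The index $i$ runs over all workers. In round $t$, worker $i$ computes a stochastic estimate $\bg_{i,t}$ of $\bg_t=\nabla F(\bw_{t-1})$. We write $\E_t$ and $\Var_t$ for expectation and variance given the previous rounds.

\subsection{Analog Aggregation Transmission Model}
Every worker truthfully reports the mean and the variance of the entries of its gradient,
\begin{equation*}
\bar g_{i,t}=\tfrac1D\one^T\bg_{i,t},\qquad
\epsilon_{i,t}^2=\tfrac1D\|\bg_{i,t}-\bar g_{i,t}\one\|^2,
\end{equation*}
where $\one$ is the all-one vector. The PS broadcasts $\bar g_t=\frac1U\sum_i\bar g_{i,t}$ and $\epsilon_t^2=\frac1U\sum_i\epsilon_{i,t}^2$.

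Under BEV, normal worker $m$ sends $(\bg_{m,t}-\bar g_t\one)/\epsilon_t$ with amplitude $\sqrt{p_m^{\max}/D}$, where $p_i^{\max}$ denotes the power budget of worker $i$. Attacker $n$ sends $-\bg_{n,t}$ with amplitude $\sqrt{p_n^{\max}/(D(\bar g_t^2+\epsilon_t^2))}$. This is called the strongest attack in \cite{fan}, and we use only its definition.

The channel gain $|h_{i,t}|$ is Rayleigh distributed, with mean $\sigma_i\sqrt{\pi/2}$ and second moment $2\sigma_i^2$. The receiver noise $\bz_t$ is centered and Gaussian. Both are drawn afresh in each round, independently of each other, of the past and of the local gradients. With $a_{i,t}=\sqrt{p_i^{\max}/D}\,|h_{i,t}|$, the PS receives
\begin{equation}\label{eq:y}
\mathbf{y}_t=\sum_m a_{m,t}\frac{\bg_{m,t}-\bar g_t\one}{\epsilon_t}
-\sum_n \frac{a_{n,t}\,\bg_{n,t}}{\sqrt{\bar g_t^2+\epsilon_t^2}}+\bz_t .
\end{equation}
It undoes the standardization and takes a step with learning rate $\alpha>0$:
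\begin{equation}\label{eq:update}
\tilde\bg_t=\epsilon_t\mathbf{y}_t+\sum_i a_{i,t}\bar g_t\one,\qquad
\bw_t=\bw_{t-1}-\alpha\tilde\bg_t .
\end{equation}

Put $\rho_t=\epsilon_t/\sqrt{\bar g_t^2+\epsilon_t^2}\in[0,1]$, and define the \emph{votes}
\begin{equation}\label{eq:votes}
\bu_{m,t}=\bg_{m,t},\qquad \bu_{n,t}=\bar g_t\one-\rho_t\bg_{n,t}.
\end{equation}
Then \eqref{eq:y} and \eqref{eq:update} give
\begin{equation}\label{eq:sum}
\tilde\bg_t=\sum_i a_{i,t}\bu_{i,t}+\epsilon_t\bz_t .
\end{equation}
Given the past, the weights $a_{i,t}$ are independent of the votes.

\section{The Convergence Analysis}
We list the hypotheses, bound the effect of a single vote, and then state the convergence theorem.

\subsection{Assumptions}
The three assumptions are those of \cite{fan}.

\textbf{Assumption 1:} For some $L>0$ and all $t$,
\begin{equation*}
F(\bw_t)\leq F(\bw_{t-1})+\bg_t^T(\bw_t-\bw_{t-1})+\tfrac L2\|\bw_t-\bw_{t-1}\|^2 .
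\end{equation*}

\textbf{Assumption 2:} Given the past, the $\bg_{i,t}$ are independent, with $\E_t\bg_{i,t}=\bg_t$ and $\E_t\|\bg_{i,t}-\bg_t\|^2\leq\delta^2$.

\textbf{Assumption 3:} The standardization factors satisfy $\E_t\bar g_t=\one^T\bg_t/D$ and $0<\epsilon_t\leq\epsilon$.

The proof in \cite{fan} also uses two conventions without listing them. We keep both, since Section IV shows that the theorem fails without either one.

\textbf{Convention 1:} The symbol $z^2$ denotes the total noise energy $\E\|\bz_t\|^2$. This is its meaning in the calculations of \cite{fan}, although it is introduced there as the variance of one entry.

\textbf{Convention 2:} The factor $\rho_t$ can be taken out of the expectation of an attacker's signal:
\begin{equation}\label{eq:conv}
\E_t[\rho_t\bg_{n,t}]=\E_t[\rho_t]\,\bg_t .
\end{equation}
In \cite{fan}, $\rho_t$ is treated as a constant within each round, which implies \eqref{eq:conv}. Remark \ref{rem:free} gives a bound that does not need this convention.

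\subsection{The Votes under the Strongest Byzantine Attacks}
In expectation, an attacker's vote cancels at most one normal vote, and it needs at most the second-moment allowance of two.

\begin{lemma}\label{lem:votes}
Let $G_t=\|\bg_t\|^2+\delta^2$. Under the hypotheses of Section III-A, the votes of the normal workers and of the attackers satisfy
\begin{align}
\bg_t^T\E_t\bu_{m,t}&=\|\bg_t\|^2, & \E_t\|\bu_{m,t}\|^2&\leq G_t,\label{eq:normal}\\
\bg_t^T\E_t\bu_{n,t}&\geq-\|\bg_t\|^2, & \E_t\|\bu_{n,t}\|^2&\leq 2G_t.\label{eq:attacker}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:votes}.
\end{proof}

\subsection{The Convergence of SGD with BEV Transmission}
The constants called $\omega_{BEV}$ and $\Omega_{BEV}$ in \cite{fan} are
\begin{align}
\omega&=\sum_m\E a_{m,t}-\sum_n\E a_{n,t},\label{eq:omega}\\
\Omega&=(U+N)\sum_i\E a_{i,t}^2,\label{eq:Omega}
\end{align}
where $\E a_{i,t}=\sigma_i\sqrt{\pi p_i^{\max}/(2D)}$ and $\E a_{i,t}^2=2\sigma_i^2p_i^{\max}/D$. The convergence condition of \cite{fan} is $\frac{\alpha^2L}{2}\Omega-\alpha\omega<0$. Equivalently, $\omega>0$ and
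\begin{equation}\label{eq:range}
\bar\alpha:=\frac{L\Omega\sqrt T}{\omega}\,\alpha<2\sqrt T .
\end{equation}
We write $\theta=\bar\alpha/\sqrt T$ and $\Delta=F(\bw_0)-F(\bw^*)$. The two sides of the bound in \cite[Theorem 3]{fan} are
\begin{align*}
R_T&=\E\Big[\frac1T\sum_{t=1}^T\|\bg_t\|^2\Big],\\
B_T&=\frac1{\sqrt T}\left(\frac{2L\Omega}{\bar\alpha\omega^2}\Delta
+\bar\alpha\Big(\delta^2+\frac{\epsilon^2z^2}{\Omega}\Big)\right).
\end{align*}

\begin{theorem}\label{thm:main}
Under the hypotheses of Section III-A, suppose that $\frac{\alpha^2L}{2}\Omega-\alpha\omega<0$. Then SGD with BEV and $N$ attackers taking the strongest attack satisfies
\begin{equation}\label{eq:main}
R_T\leq\frac{B_T}{2-\bar\alpha/\sqrt T}.
\end{equation}
In particular, $R_T\leq B_T$ whenever $\bar\alpha\leq\sqrt T$, and $R_T=O(1/\sqrt T)$ for every fixed $\bar\alpha>0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
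\end{proof}

\begin{remark}
The inequality $R_T\leq B_T$ is stated in \cite{fan} for all $\bar\alpha<2\sqrt T$, but the last step of its proof requires $\bar\alpha\leq\sqrt T$. Section IV-A shows that the inequality can fail for each ratio $\bar\alpha/\sqrt T\in(1,2)$, and that the factor in \eqref{eq:main} cannot be reduced. For a fixed $\bar\alpha$, the printed bound holds as soon as $T\geq\bar\alpha^2$.
\end{remark}

\begin{remark}
Keeping a vote in one piece matters for the constant. In the second-moment estimate of \cite{fan}, each attacker produces two multiples of $\|\bg_t\|^2$, one from its gradient and one from its offset. Only one is retained when the terms are collected. That estimate also replaces $\|\bar g_t\one\|$ by $\|\bg_t\|$, although the empirical mean $\bar g_t$ need not vanish when $\bg_t$ does. Lemma \ref{lem:votes} yields the constant $\Omega$ without either step.
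\end{remark}

\begin{remark}
If the local gradients are identically distributed given the past, the two terms in the middle of \eqref{eq:cov} cancel. Every vote then has second moment at most $G_t$, and the same proof gives Theorem \ref{thm:main} with $U$ in place of $U+N$ in \eqref{eq:Omega}.
\end{remark}

\begin{remark}\label{rem:free}
Convention 2 is used only for the first inequality in \eqref{eq:attacker}. Without it, that inequality loses the amount
\begin{equation*}
\E_t\big[(\rho_t-\tfrac12)\,\bg_t^T(\bg_{n,t}-\bg_t)\big]\leq\tfrac12\delta\|\bg_t\| .
\end{equation*}
Carrying this term through Appendix \ref{app:main} and using $\frac1T\sum_t\E\|\bg_t\|\leq\sqrt{R_T}$ gives
\begin{equation*}
(2-\theta)R_T\leq B_T+\kappa\delta\sqrt{R_T},\qquad \kappa=\frac1\omega\sum_n\E a_{n,t}.
\end{equation*}
Hence $R_T\leq2B_T+\kappa^2\delta^2$ for $\theta\leq1$, however $\rho_t$ is correlated with the gradients.
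\end{remark}

\begin{remark}
The companion result for channel inversion \cite[Theorem 2]{fan} follows from the same descent step, with the same correction. There the update is
\begin{equation*}
\sum_m b_0\bg_{m,t}+\sum_n b_0\bar g_t\one-\sum_n a_{n,t}\rho_t\bg_{n,t}+\epsilon_t\bz_t
\end{equation*}
for a constant $b_0>0$, and the term-by-term count of \cite{fan} suffices. Since $\|\bar g_t\one\|^2\leq\frac1U\sum_i\|\bg_{i,t}\|^2$, each of the $U+N$ vectors $\bg_{m,t}$, $\bar g_t\one$, $\rho_t\bg_{n,t}$ has second moment at most $G_t$. Thus \eqref{eq:first} and \eqref{eq:second} hold with $\omega=Mb_0-\sum_n\E a_{n,t}$ and $\Omega=(U+N)(Ub_0^2+\sum_n\E a_{n,t}^2)$.
\end{remark}

\section{Analytical Examples}
The following examples justify the form of Theorem \ref{thm:main} and are not used in its proof. Each satisfies Assumptions 1--3 with $L=1$. The local gradients come from i.i.d.\ sample losses $F(\bw)+\boldsymbol{\xi}^T\bw$ with $\E\boldsymbol{\xi}=\mathbf{0}$, and $\pm$ denotes a fair random sign.

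\subsection{Performance with a Large Learning Rate}
Let $U=1$, $N=0$, $D=2$ and $z=0$. Take $F(\bw)=\frac14(w^1+w^2)^2$, any $\bw_0$ with $\Delta>0$, and $\boldsymbol{\xi}=\pm\frac{\delta}{\sqrt2}(1,-1)$. Then $\epsilon_t=\delta/\sqrt2$, $\|\bg_1\|^2=2\Delta$ and $\bg_{t+1}=(1-\alpha a_{1,t})\bg_t$. Each round multiplies $\E\|\bg_t\|^2$ by
\begin{equation*}
r=1-\alpha\omega(2-\theta)=1-\tfrac\pi4\theta(2-\theta)\in(0,1).
\end{equation*}
Therefore
\begin{equation*}
R_T=\frac{2\Delta}{\alpha\omega T}\cdot\frac{1-r^T}{2-\theta},\qquad
B_T=\frac{2\Delta}{\alpha\omega T}+\theta\delta^2 .
\end{equation*}
Fix $\theta\in(0,2)$. Letting $\delta\to0$ and then $T\to\infty$ gives $R_T/B_T\to1/(2-\theta)$. So the factor in \eqref{eq:main} is sharp, and $R_T\leq B_T$ can fail for every $\theta\in(1,2)$.

\subsection{Performance without Convention 1}
Let $U=1$, $N=0$, $D$ even, $p_1^{\max}=D$ and $\sigma_1=1$, so that $\Omega=2$. Take $F(\bw)=\sum_d\sqrt{1+(w^d)^2}$, $\bw_0=\mathbf{0}$ and $\boldsymbol{\xi}=\pm(1,-1,\dots,1,-1)$. Then $\Delta=0$, $\delta^2=D$ and $\epsilon_1=1$, and we may take $\epsilon=2$.

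Let $T=2$, $\theta=1/4$ and $\bz_t\sim\mathcal N(0,s^2\mathbf I)$. The law of each entry of $\bw_1$ does not depend on $D$, and its absolute value tends to infinity in probability as $s\to\infty$. Hence some fixed $s$ gives $\E\|\bg_2\|^2\geq3D/4$ for all $D$, and so $R_2\geq3D/8$. Reading $z^2$ as $s^2$ would give $B_2=D/4+s^2/2$, which is smaller than $R_2$ when $D>4s^2$.

\subsection{Performance without Convention 2}
Let $U=3$, $N=1$, $D=2$, $z=0$ and $\E a_{i,t}=1$, so that $\omega=1$. Take $F(\bw)=\gamma\sqrt{1+(w^1)^2}$ with $0<\gamma<1$, and $\bw_0=\mathbf{0}$. Worker $i$ draws $\boldsymbol{\xi}=(x_i,0)$, where $x_i=2$ with probability $1/3$ and $x_i=-1$ otherwise. Let $y\in(-\gamma,\gamma)$ be the first entry of $\bg_t$. Then $\bar g_{i,t}=(y+x_i)/2$ and $\epsilon_{i,t}=|y+x_i|/2\in(0,3/2)$.

With worker 3 as the attacker, the first entry of $\E_t\tilde\bg_t$ is
\begin{equation*}
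\psi(y)=\tfrac52y-\E_t[\rho_t(y+x_3)].
\end{equation*}
The function $\psi$ is continuous and does not depend on $\gamma$. At $y=0$, symmetry allows us to replace $x_3$ by the average $\bar x$ of the $x_i$. The nonzero values of $\bar x$ are $-1$, $1$ and $2$. They have probabilities $\frac8{27}$, $\frac6{27}$ and $\frac1{27}$, and they give $\rho_t=\frac1{\sqrt2}$, $\frac{\sqrt3}2$ and $\frac1{\sqrt2}$. Hence
\begin{equation*}
\psi(0)=-(\sqrt3-\sqrt2)/9<0 .
\end{equation*}

Choose $\gamma$ so small that $\psi\leq-c<0$ on $[-\gamma,\gamma]$. Then $w_t^1\geq\alpha(ct-S_t)$, where $S_t$ is a martingale with $\E S_t^2=O(t)$, uniformly in $T$. For each $t\in[T/2,T]$, Chebyshev's inequality gives $w_t^1\geq c\alpha T/4$ with probability $1-O(1/T)$. For fixed $\bar\alpha$ we have $\alpha T\to\infty$, and so $\liminf_{T}R_T\geq\gamma^2/2$, whereas $B_T\to0$. Some error floor, as in Remark \ref{rem:free}, is therefore unavoidable without Convention 2.

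\section{Conclusion}
We have given a short proof of the convergence theorem for BEV-SGD, with its original constants and with the correct factor over the whole range of learning rates. The proof treats each attacker's signal and offset as a single vote, which reduces the analysis of the aggregate to one Cauchy--Schwarz inequality. The examples show that the correction and the two conventions are needed for the statement to be true, whichever proof is used.

\appendices
\section{Proof of Lemma \ref{lem:votes}}\label{app:votes}
We drop the round index from all variables. Assumption 2 gives $\E_t\bg_i=\bg$ and $\E_t\|\bg_i\|^2\leq G$ for every worker, which proves \eqref{eq:normal}. For an attacker, Assumption 3 and \eqref{eq:conv} give
\begin{equation*}
\bg^T\E_t\bu_n=\frac{(\one^T\bg)^2}{D}-\E_t[\rho]\,\|\bg\|^2\geq-\|\bg\|^2 .
\end{equation*}

Since $0\leq\rho\leq1$, the vote $\bu_n$ lies on the segment from $\bar g\one$ to $\bar g\one-\bg_n$. Its norm is at most the larger of their norms, so
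\begin{equation*}
\|\bu_n\|^2\leq\|\bar g\one\|^2+\|\bar g\one-\bg_n\|^2
=\|\bg_n\|^2+2D\bar g(\bar g-\bar g_n).
\end{equation*}
The local means $\bar g_i$ are independent, with a common expectation and with variances at most $\delta^2/D$. As $\bar g$ is their average,
\begin{equation}\label{eq:cov}
\E_t[\bar g(\bar g-\bar g_n)]=\Var_t\bar g-\frac1U\Var_t\bar g_n\leq\frac{\delta^2}{UD}.
\end{equation}
If there is an attacker, then $U\geq2$. Thus $\E_t\|\bu_n\|^2\leq G+\delta^2\leq2G$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
In \eqref{eq:sum}, the weights are independent of the votes, and the noise is centered and independent of everything else. Lemma \ref{lem:votes} therefore gives
\begin{equation}\label{eq:first}
\bg_t^T\E_t\tilde\bg_t\geq\omega\|\bg_t\|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, Lemma \ref{lem:votes} and $M+2N=U+N$,
\begin{align}
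\E_t\|\tilde\bg_t\|^2
&\leq\Big(\sum_i\E a_{i,t}^2\Big)\Big(\sum_i\E_t\|\bu_{i,t}\|^2\Big)+\epsilon^2z^2\nonumber\\
&\leq\Omega\big(\|\bg_t\|^2+\delta^2\big)+\epsilon^2z^2 .\label{eq:second}
\end{align}

Apply $\E_t$ to Assumption 1, insert \eqref{eq:first} and \eqref{eq:second}, and divide by $\alpha\omega/2$. Since $\theta=\alpha L\Omega/\omega$, we obtain
\begin{align*}
(2-\theta)\|\bg_t\|^2\leq{}&\frac{2}{\alpha\omega}\big(F(\bw_{t-1})-\E_tF(\bw_t)\big)\\
&+\theta\Big(\delta^2+\frac{\epsilon^2z^2}{\Omega}\Big).
\end{align*}
As $\theta<2$ and $F\geq F(\bw^*)$, induction on $t$ shows that all terms are integrable. Take expectations and average over $t=1,\dots,T$. The loss terms telescope, and
\begin{equation*}
(2-\theta)R_T\leq\frac{2\Delta}{\alpha\omega T}+\theta\Big(\delta^2+\frac{\epsilon^2z^2}{\Omega}\Big)=B_T
\end{equation*}
by the definition of $\bar\alpha$ in \eqref{eq:range}. This is \eqref{eq:main}. \hfill$\square$

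\end{document}
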